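# SHARE: Shuffle-and-Restore and the Exact Worst-Case Trade-off between MAE and XAUC for Deterministic Listwise Watch Time Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A watch time model is judged by two metrics at once: the mean absolute error (MAE) of its values and the concordance (XAUC) of their order. The two metrics can prefer different orders. We determine the exact worst-case price of this conflict for a finite list of videos with bounded watch times, when the prediction is deterministic and may depend on the whole list. Suppose that the watch times are pairwise independent. For $a,b\ge1$, one can always be within a factor $a$ of the best MAE and, simultaneously, within a factor $b$ of the least expected number of discordant pairs if and only if
$$b\ \ge\ \frac{4a-1}{(2a-1)^2}.$$
In particular, every optimal ranking has a monotone calibration whose MAE is at most $1+1/\sqrt2$ times the optimum, and this constant is sharp. Under arbitrary dependence the condition becomes $b\ge 1/(a-1)$. Both frontiers are attained by a method we call SHARE (SHuffle And REstore). Given any reference ranking and the outputs of finitely many threshold classifiers, it runs in polynomial time, and its ranking guarantee is relative to that reference. We also bound its additional error when the classifiers are learned and the label is discretized. The key step is an inequality for staircase sums, proved by matrix scaling and convex minorants.

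## 1 Introduction

Short-video platforms use predicted watch time both as a quantity and as a sorting key. Accordingly, models are compared on MAE and on XAUC, the fraction of pairs that they order correctly (Zhan et al. 2022). The CREAD framework of Sun et al. (2024) discretizes the watch time, trains a classifier for each threshold, and restores a prediction from the classifiers. Its authors name the combination of accurate values and accurate order as a central difficulty, and they select the number of buckets by weighing one metric against the other. Their theory, however, concerns squared error alone.

The difficulty persists with unlimited data and perfect classifiers. MAE is minimized by conditional medians, but the video with the larger median can be watched for less time with probability close to $3/4$. The conditional mean, which CREAD's restoration approximates, can be arbitrarily worse than the best ranking. Ordering each pair by its likelier winner does not solve the problem either, since these comparisons can form cycles.

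This paper asks how well a single prediction can serve both metrics, and how it should be restored from the classifiers. We answer both questions in the worst case, for deterministic predictions on a finite list. Our contributions are:

- **The exact frontier.** We characterize all pairs of approximation factors that can be guaranteed for MAE and ranking error together. We do so for pairwise independent watch times and for arbitrarily dependent ones (Theorem 4.5).
- **A restoration that attains it.** SHARE modifies any reference ranking using only threshold probabilities. With exact probabilities and independent watch times, it can keep all of the reference's expected XAUC while bringing MAE within $1+1/\sqrt2$ of the optimum. An optimal ranking needs no modification at all (Corollary 4.6).
- **Error bounds for learned classifiers.** The MAE guarantee acquires a learning error and a restoration error. The ranking guarantee acquires a learning error only, however coarse the buckets are (Theorem 4.7).

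## 2 Related Works

### 2.1 Watch Time Prediction

Covington, Adams, and Sargin (2016) predict watch time by weighted logistic regression. Zhan et al. (2022) regress on quantiles within duration groups and evaluate by MAE and XAUC. Sun et al. (2024) use cumulative threshold classifiers and choose the thresholds to balance learning and restoration errors. We retain their classifiers and replace the restoration step.

### 2.2 Regression and Ranking

Sculley (2010) and Bai et al. (2023) design training objectives that combine regression with ranking. For binary labels, both tasks are solved by the class probability, and a good ranker can be calibrated into a good classifier or probability estimate (Narasimhan and Agarwal 2013). Pu, Lian, and Chen (2026) compare the optimal predictors of pointwise, pairwise and listwise metrics under binary relevance.

For continuous labels, Clémençon and Achab (2017) study the case in which one ordering suits all thresholds. Elgui, Nowak, and Robin (2023) identify families in which the conditional mean ranks optimally, and show that in general no ordering respects all pairwise comparisons. We make no such compatibility assumption.

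We use two standard facts. Absolute error is an integral of threshold errors (Langford, Oliveira, and Zadrozny 2006), and an isotonic fit can be optimal at all thresholds at once (Jordan, Mühlemann, and Ziegel 2022).

### 2.3 Crossing Minimization and Rank Aggregation

The closest earlier theorem comes from graph drawing. One-sided crossing minimization is our ranking problem with each label uniform on a vertex's neighbors and each weight proportional to its degree. Eades and Wormald (1994) proved that it is NP-hard and that sorting by medians is a 3-approximation. Their factor is the endpoint $(a,b)=(1,3)$ of our frontier. Nagamochi (2005) improved the ranking factor to $1.4664$ using random keys, without an accompanying guarantee on absolute error.

When the labels are themselves permutations, the inequality of Diaconis and Graham (1977) relates the two losses within a factor of two. It does not apply to labels on an arbitrary scale. Our shuffling step is related to the local Kemenization of Dwork et al. (2001), which improves a given ranking by adjacent swaps. We need moves of whole blocks. To our knowledge, the rest of the independent frontier, including the constant $1+1/\sqrt2$, and the frontier under arbitrary dependence are new.

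## 3 Method

**Notations.** A list contains $n$ items with weights $w_i>0$ summing to one. Conditionally on all features, item $i$ has a random watch time $y_i\in[0,T]$. Write $\phi_i(t)=P(y_i>t)$.

A *prediction* is a linear order $\prec$ of the items, from short to long, together with values $\hat y_i$ that are nondecreasing along it. The order breaks ties between equal values; an arbitrarily small perturbation of the values would do the same. The two errors are
$$\mathrm{MAE}(\hat y)=\sum_i w_i\,\mathbb E|\hat y_i-y_i|,\qquad \mathrm{RE}(\prec)=\sum_{i\prec j}w_iw_j\,P(y_i>y_j).$$
Their separate minima are $\mathrm{MAE}^*$ and $\mathrm{RE}^*$. With equal weights, the ranking error RE is proportional to the expected number of discordant pairs. If labels never tie, it is also proportional to the expected value of $1-\mathrm{XAUC}$.

At a threshold $t\in[0,T]$, define
$$\mathrm{Err}_t(\hat y)=\sum_i w_i\,P\big(\mathbf 1(\hat y_i>t)\ne\mathbf 1(y_i>t)\big),\qquad \mathrm{Err}^*_t=\sum_i w_i\min\{\phi_i(t),1-\phi_i(t)\}.$$
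The medians $\mu_i=\min\{t\ge0:\phi_i(t)\le1/2\}$ attain $\mathrm{Err}^*_t$ for every $t$. Hence
$$\mathrm{MAE}(\hat y)=\int_0^T\mathrm{Err}_t(\hat y)\,dt,\qquad \mathrm{MAE}^*=\int_0^T\mathrm{Err}^*_t\,dt.\tag{1}$$

We consider two models, each with its own function $\Gamma$.

- In the **independent model**, the $y_i$ are pairwise independent and $\Gamma(\phi,\phi')=\phi(1-\phi')$.
- In the **general model**, their joint law is arbitrary and $\Gamma(\phi,\phi')=\phi-\phi'$.

In both models, for all $i\ne j$ and all $t$,
$$P(y_i>y_j)\ \ge\ P(y_i>t\ge y_j)\ \ge\ \Gamma(\phi_i(t),\phi_j(t)).\tag{2}$$

### 3.1 Overall Framework

SHARE takes a reference order $\prec_0$, which may come from any ranking model, and a parameter $p\in[1/2,1)$. In the general model we require $p>1/2$. Put
$$\rho=\Gamma(p,1-p),$$
which equals $p^2$ in the independent model and $2p-1$ in the general model. There are three modules.

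**Classification.** This module supplies the probabilities $\phi_i(t)$. We first assume that they are exact. Section 4.3 treats estimates at finitely many thresholds.

**Shuffling.** Call item $i$ *high* at $t$ if $\phi_i(t)>1/2$, and *low* otherwise. Consider pairs $(i,j)$ with $i$ high, $j$ low and $i\prec j$ in the current order. A set $D$ of such pairs is a *staircase* if, whenever it contains $(i,j)$, it also contains every high–low pair $(i',j')$ with $i\preceq i'\prec j'\preceq j$. Its *gain* is
$$\sum_{(i,j)\in D}w_iw_j\big[\Gamma(\phi_i(t),\phi_j(t))-\rho\big].$$
An order is *stable at $t$* if no staircase at $t$ has positive gain.

Start from $\prec_0$. While some threshold has a staircase of positive gain, reverse exactly the pairs in that staircase. We call this step a *shuffle*.

**Restoration.** Number the items $1,\dots,n$ in the final order. Let
$$G_t(k)=\sum_{i\le k}w_i\,(2\phi_i(t)-1),\qquad 0\le k\le n,$$
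and let $k(t)$ be the largest minimizer of $G_t$. Output
$$\hat y_i=\min\{t\ge0:k(t)\ge i\}.\tag{3}$$
This is isotonic regression under absolute loss.

### 3.2 Challenges of Shuffling

Adjacent swaps of high and low items are not enough. Consider four items with probabilities $1,\ 0.51,\ 0.49,\ 0$ at some threshold, in this order, and give the middle two tiny weights. For $\rho=1/2$, the only adjacent high–low pair has negative gain. Yet every cut of the order misclassifies one of the two heavy items, while $\mathrm{Err}^*_t$ is tiny.

Thus uncertain items can shield confident ones, and this can happen repeatedly along a long list. The main task of the analysis is to show that, once all staircases are allowed, no such arrangement is worse than a list of two items.

## 4 Balance the Errors in Accuracy and Ranking

We first bound the two errors separately and then combine the bounds. All proofs are in Appendix A.

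### 4.1 The Two Errors of a Stable Order

**Lemma 4.1.** *Every shuffle produces a linear order, and no pair is reversed twice. Hence the module stops after at most $\binom n2$ shuffles, at an order $\prec$ that is stable at all thresholds. Let $I$ be the sum of $w_iw_j$ over the reversed pairs, and let $Q$ be their contribution to $\mathrm{RE}(\prec_0)$. Then*
$$Q\ge\rho I,\qquad \mathrm{RE}(\prec)-\mathrm{RE}(\prec_0)\le I-2Q.$$
*In particular, if $\rho\le1/2$, then $\mathrm{RE}(\prec)\le(1/\rho-1)\,\mathrm{RE}(\prec_0)$.*

A *cut* of an order predicts "at most $t$" for an initial segment and "more than $t$" for the remaining items.

**Lemma 4.2.** *For any order, the values (3) are well defined and nondecreasing. At every $t$, their error $\mathrm{Err}_t(\hat y)$ equals that of the best cut.*

The next inequality is the core of the paper.

**Lemma 4.3 (Staircase inequality).** *Let $c>0$, and let $h_i,l_i,u_i,v_i\ge0$ for $1\le i\le r$. Suppose that*
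$$\sum_ih_i=\sum_il_i=z>0,\qquad \sum_{i\le j}(h_i-l_i)>0\quad\text{for }1\le j<r.$$
*Suppose also that*
$$\sum_{i\le j}A_iB_j\,(u_iv_j-c^2h_il_j)\ge0\tag{4}$$
*for all nonnegative sequences with $A$ nondecreasing and $B$ nonincreasing. Then*
$$\Big(\sum_iu_i\Big)\Big(\sum_jv_j\Big)\ge c^2z^2.$$

Hypothesis (4) involves only the pairs $i\le j$, whereas the conclusion involves all pairs. This allows an alternating stretch of high and low items to be treated as one high item followed by one low item.

**Lemma 4.4.** *An order that is stable at $t$ has a cut with error at most $\mathrm{Err}^*_t/(2-2p)$.*

### 4.2 The Exact Frontier

Define
$$b_{\rm ind}(a)=\frac{4a-1}{(2a-1)^2}\quad\text{for }1\le a\le1+\tfrac1{\sqrt2},\qquad b_{\rm gen}(a)=\frac1{a-1}\quad\text{for }1<a\le2.$$
Both functions decrease to $1$. Write $b(a)$ for the function belonging to the model in question, and $a^*$ for the right endpoint of its range. Set $b_{\rm gen}(1)=\infty$.

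**Theorem 4.5.** *The following statements hold in each of the two models.*

1. *Let $1\le a\le a^*$ with $b(a)<\infty$. For every list and every reference order $\prec_0$, SHARE with $p=1-1/(2a)$ satisfies*
$$\mathrm{Err}_t(\hat y)\le a\,\mathrm{Err}^*_t\ \text{ for all }t,\qquad \mathrm{MAE}(\hat y)\le a\,\mathrm{MAE}^*,\qquad \mathrm{RE}(\prec)\le b(a)\,\mathrm{RE}(\prec_0).$$

2. *Let $1\le a<a^*$ and $b<b(a)$. For every $n\ge2$, there is a list of $n$ equally weighted items on which no deterministic prediction satisfies both*
$$\mathrm{MAE}\le a\,\mathrm{MAE}^*\qquad\text{and}\qquad \mathrm{RE}\le b\,\mathrm{RE}^*.$$

Taking $\prec_0$ to be optimal gives the characterization stated in the abstract. At the endpoint $a^*$, an optimal order is already stable, which leads to the following consequence.

**Corollary 4.6.** *Apply the restoration (3), without shuffling, to any order that minimizes RE. Its MAE is at most $(1+1/\sqrt2)\,\mathrm{MAE}^*$ in the independent model and at most $2\,\mathrm{MAE}^*$ in the general model. Both constants are sharp.*

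*In the independent model, if the order only satisfies $\mathrm{RE}\le\mathrm{RE}^*+\varepsilon$, then*
$$\mathrm{Err}_t(\hat y)\le\big(1+\tfrac1{\sqrt2}\big)\mathrm{Err}^*_t+4\varepsilon^{1/3}\quad\text{for all }t.$$

#### Discussion

- **Label scales.** The guarantee holds at each threshold. Integrating against $dg(t)$ in place of $dt$ shows that $g(\hat y)$ is within the same factor $a$ of the best MAE for $g(y)$, for every continuous nondecreasing $g$. One output therefore serves for seconds, logarithmic time and capped time.

- **Pooled XAUC.** In the finite-input setting analyzed by Sun et al. (2024), take $w_i$ to be the probability of input $i$. The discordance probability of two independent impressions is then $2\,\mathrm{RE}$ plus a nonnegative constant, which comes from pairs with the same input. Part 1 and Corollary 4.6 therefore carry over, including the sharpness of $1+1/\sqrt2$. We do not claim part 2 for this loss.

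- **Randomization.** Suppose that a randomized prediction guarantees factors $a',b'\ge1$ in expectation. The examples used for part 2 show that
$$\frac{a'-1}{a-1}+\frac{b'-1}{b(a)-1}\ge1\qquad\text{for all }1<a<a^*.\tag{5}$$
So randomization improves neither endpoint, and it cannot reduce both excess factors to less than half of those at a frontier point. We do not determine the exact randomized frontier.

### 4.3 SHARE with Learned Classifiers

Fix thresholds $0=t_0<t_1<\dots<t_M=T$. For $1\le m<M$, let $\hat\phi_{im}\in[0,1]$ be fixed estimates of $\phi_i(t_m)$, nonincreasing in $m$. Run SHARE on the survival functions that equal $1$ before $t_1$, equal $\hat\phi_{im}$ on $[t_m,t_{m+1})$, and vanish at $T$.

Let $\bar y_i$ be $y_i$ rounded up to $\{t_1,\dots,t_M\}$, and put $\epsilon_{im}=|\hat\phi_{im}-\phi_i(t_m)|$. Define the learning and restoration errors by
$$V_{\rm learn}=\sum_iw_i\sum_{m=1}^{M-1}(t_{m+1}-t_m)\,\epsilon_{im},\qquad V_{\rm rest}=\sum_iw_i\,\mathbb E(\bar y_i-y_i).$$

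**Theorem 4.7.** *With $a$ and $p$ as in part 1 of Theorem 4.5, SHARE uses $O(Mn^4)$ arithmetic operations and satisfies*
$$\mathrm{MAE}(\hat y)\le a\,\mathrm{MAE}^*+(1+a)\,(V_{\rm learn}+V_{\rm rest}),$$
$$\mathrm{RE}(\prec)\le b(a)\,\mathrm{RE}(\prec_0)+\big(1+b(a)\big)\sum_iw_i\max_m\epsilon_{im}.$$

Both inequalities concern the original, unrounded watch times. The second contains no restoration error, because (2) holds whatever happens inside the buckets.

## 5 Examples

### 5.1 Points on the Frontier

Table 1 lists the least ranking factor that can be guaranteed at several MAE factors.

| MAE factor $a$ | $1$ | $1.1$ | $1.25$ | $1.5$ | $1+1/\sqrt2$ | $2$ |
|---|---|---|---|---|---|---|
| Independent model | $3$ | $2.36$ | $1.78$ | $1.25$ | $1$ | $1$ |
| General model | $\infty$ | $10$ | $4$ | $2$ | $1.41$ | $1$ |

*Table 1: The frontier, rounded to two decimals.*

### 5.2 Comparison with Restoration by the Mean

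Let $y_2=1$, and let $y_1$ equal $2/\eta$ with probability $\eta<1/2$ and $0$ otherwise. Give the items equal weights. The means order them as $2\prec1$, which is wrong with probability $1-\eta$. The opposite order is wrong with probability $\eta$.

The MAE of the means is $2(1-\eta)$ times the optimum. As $\eta\to0$, restoration by the mean therefore approaches the factors $(2,\infty)$, even with exact classifiers and no discretization. Every point of the independent frontier is strictly better in both coordinates.

## 6 Conclusion

For deterministic predictions on a finite list, we have determined the exact worst-case trade-off between absolute error and ranking error, both with and without independence. The threshold probabilities learned by a classification-restoration model suffice to reach every point of the frontier, relative to any reference ranking.

The results are worst-case guarantees, and we report no experiments. SHARE works on a whole list and does not itself find an optimal reference ranking. The exact frontier for randomized predictions, and the corresponding problem for squared error, remain open.

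## A Proofs

### A.1 Proof of Lemma 4.1

Fix a staircase $D$. Let $N$ be the set of pairs $(i,j)$, with $i$ high and $j$ low, such that $j\prec i$ or $(i,j)\in D$. By the definition of a staircase, membership in $N$ is preserved when $i$ is replaced by a later high item or $j$ by an earlier low item.

Thus the low items to be placed before a given high item form an initial segment of the low items. This segment grows along the high items. These segments define a merge of the two sequences, and the merge reverses exactly the pairs in $D$.

An item is high at $t$ exactly when $t<\mu_i$. Every reversal therefore moves an item with a strictly smaller median in front of one with a larger median. That pair can never be reversed again, which proves termination.

Each executed staircase has positive gain, and each of its pairs is still in its original order when it is reversed. Summing (2) over the executed staircases gives $Q\ge\rho I$.

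Reversing $(i,j)$ replaces the probability $q=P(y_i>y_j)$ by one that is at most $1-q$. Hence RE increases by at most $I-2Q$. If $\rho\le1/2$, then
$$I-2Q\le(1/\rho-2)\,Q\le(1/\rho-2)\,\mathrm{RE}(\prec_0).\qquad\square$$

### A.2 Proof of Lemma 4.2

The cut after item $k$ has error
$$\sum_{i\le k}w_i\phi_i(t)+\sum_{i>k}w_i(1-\phi_i(t))=\sum_iw_i(1-\phi_i(t))+G_t(k).$$
So $k(t)$ is a best cut. For $t<t'$ and $k<k(t)$,
$$G_{t'}(k(t))-G_{t'}(k)\le G_t(k(t))-G_t(k)\le0.$$
Hence $k(t')\ge k(t)$.

The functions $\phi_i$ are right-continuous, so the right limit $k(t+)$ also minimizes $G_t$. Since $k(t)$ is the largest minimizer, $k(t+)=k(t)$. Finally, $k(T)=n$. The minimum in (3) therefore exists, and $\hat y_i\le t$ holds exactly when $i\le k(t)$. $\square$

### A.3 Proof of Lemma 4.3

Increasing the $u_i$ and $v_j$ preserves (4). By taking a limit, we may assume that they are all positive. Write $U=\sum_iu_i$ and $V=\sum_jv_j$.

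**Step 1: a coupling of product form.** We construct an explicit matrix scaling, in the sense of Sinkhorn and Knopp (1967), of the triangular pattern $i\le j$. Put
$$q_j=\sum_{i\le j}h_i-\sum_{i<j}l_i,\qquad s_j=1-\frac{l_j}{q_j}.$$
The hypotheses give $q_j>0$ for all $j$, $s_j>0$ for $j<r$, and $s_r=0$. Define the positive numbers
$$\alpha_i=\frac1{s_1\cdots s_{i-1}},\qquad \beta_j=\frac{s_1\cdots s_{j-1}}{q_j}.$$
For $i\le j$, let
$$\kappa_{ij}=\alpha_ih_i\,\beta_jl_j=h_i\,s_i\cdots s_{j-1}(1-s_j).$$

Summing over $j\ge i$ telescopes to $h_i$. Since $q_1=h_1$ and $q_{j+1}=q_js_j+h_{j+1}$, induction gives $\sum_{i\le j}h_is_i\cdots s_{j-1}=q_j$. Therefore
$$\sum_{j\ge i}\kappa_{ij}=h_i,\qquad\sum_{i\le j}\kappa_{ij}=l_j,\qquad\sum_{i\le j}\kappa_{ij}=z,\tag{6}$$
where the middle sum is over $i$ for fixed $j$, and the last is over all pairs.

**Step 2: monotone test sequences.** Consider the points
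$$\Big(\sum_{i\le j}u_i,\ \sum_{i\le j}\alpha_ih_i\Big),\qquad 0\le j\le r.$$
Let $A_i$ be the slope of their greatest convex minorant over the $i$-th interval (see Barlow et al. 1972). The sequence $A$ is nonnegative and nondecreasing. Because the minorant lies below the points,
$$\sum_{i\le j}A_iu_i\le\sum_{i\le j}\alpha_ih_i\qquad\text{for every }j.\tag{7}$$

The linear pieces of the minorant divide the indices into blocks. On a block $S$,
$$A_i=\frac{\sum_{k\in S}\alpha_kh_k}{u(S)},\qquad\text{where }u(S)=\sum_{k\in S}u_k.$$
Define $h(S)$ in the same way. If $h(S)>0$, concavity of the logarithm gives
$$\sum_{i\in S}h_i\log\frac{A_i}{\alpha_i}\ge h(S)\log\frac{h(S)}{u(S)}.$$
Sum over the blocks, omitting terms of zero weight, and apply the log-sum inequality. This yields
$$\sum_ih_i\log\frac{A_i}{\alpha_i}\ge z\log\frac zU.\tag{8}$$

The same construction, applied from right to left, gives a nonnegative nonincreasing sequence $B$ such that
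$$\sum_{j\ge i}B_jv_j\le\sum_{j\ge i}\beta_jl_j\quad\text{for every }i,\qquad\sum_jl_j\log\frac{B_j}{\beta_j}\ge z\log\frac zV.\tag{9}$$

**Step 3: testing the hypothesis.** Apply (7), then the first inequality of (9), and then (6):
$$\sum_{i\le j}A_iu_i\,B_jv_j\ \le\ \sum_{i\le j}\alpha_ih_i\,B_jv_j\ \le\ \sum_{i\le j}\kappa_{ij}\ =\ z.$$

On the other hand, $\kappa/z$ is a probability distribution with marginals $h/z$ and $l/z$. Jensen's inequality, together with (8) and (9), gives
$$\begin{aligned}
\sum_{i\le j}A_iB_jh_il_j&=\sum_{i\le j}\kappa_{ij}\frac{A_i}{\alpha_i}\frac{B_j}{\beta_j}\\
&\ge z\exp\Big(\frac1z\sum_ih_i\log\frac{A_i}{\alpha_i}+\frac1z\sum_jl_j\log\frac{B_j}{\beta_j}\Big)\ \ge\ \frac{z^3}{UV}.
\end{aligned}$$
Hypothesis (4) now implies $z\ge c^2z^3/(UV)$, as required. $\square$

### A.4 Proof of Lemma 4.4

Fix $t$, omit it from the notation, and number the items in the given order.

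Suppose first that $p=1/2$, which is allowed only in the independent model. A high item followed immediately by a low item forms a staircase of positive gain. Stability then forces all low items to precede all high items, and the best cut has error $\mathrm{Err}^*$. From now on, assume $p>1/2$.

**Step 1: excursions.** Put $g_i=w_i|2\phi_i-1|$. Item $i$ contributes $(w_i-g_i)/2$ to $\mathrm{Err}^*$. Predicting the less likely class for it costs an additional $g_i$.

Interpolate $G$ linearly on $[0,n]$, so that item $i$ occupies $[i-1,i]$. A high item is a rise by $g_i$, and a low item is a fall by $g_i$, possibly zero. Let $k$ be an integer minimizer of $G$. The error of the cut at $k$ exceeds $\mathrm{Err}^*$ by the total rise before $k$ plus the total fall after $k$.

On $[0,k]$, take the maximal open intervals on which $G(x)>\min_{x'\le x}G(x')$. On $[k,n]$, take those on which $G(x)>\min_{x'\ge x}G(x')$. We call these intervals *excursions*.

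There are finitely many excursions, and they are disjoint. On each one, $G$ takes equal values at the two ends and strictly larger values inside. Every rise before $k$ and every fall after $k$ lies within an excursion. So the excess error of the cut is the sum, over excursions, of their total rise $z$, which also equals their total fall.

Let $W$ be the weight of an excursion, counting a partly included item in proportion. We will show that
$$W\ge\frac{2z}{2p-1}.\tag{10}$$
This suffices. The excursion contributes $(W-2z)/2\ge z(2-2p)/(2p-1)$ to $\mathrm{Err}^*$. Summing over excursions bounds the error of the cut by
$$\Big(1+\frac{2p-1}{2-2p}\Big)\mathrm{Err}^*=\frac{\mathrm{Err}^*}{2-2p}.$$

**Step 2: what stability says about an excursion.** Divide the excursion into maximal runs of high and low items, $H_1,L_1,\dots,H_r,L_r$. Let $m_i$ and $h_i$ be the weight and rise of $H_i$. Let $m_j'$ and $l_j$ be the weight and fall of $L_j$. The sequences $h$ and $l$ satisfy the first two conditions of Lemma 4.3. The weighted averages of $\phi$ on these runs are
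$$\bar\phi_i=\tfrac12\big(1+h_i/m_i\big),\qquad\bar\phi_j'=\tfrac12\big(1-l_j/m_j'\big).$$

Take nonnegative sequences with $A$ nondecreasing and $B$ nonincreasing. Give each item meeting $H_i$ the coefficient $A_i$, and each item meeting $L_j$ the coefficient $B_j$. Multiply each coefficient by the fraction of the item that lies in the excursion.

Only the first high item and the last low item can be fractional. The coefficients are therefore nondecreasing along the high items of the excursion and nonincreasing along its low items.

For $\lambda>0$, consider the high-before-low pairs of these items whose product of coefficients exceeds $\lambda$. They form a staircase, whose gain is nonpositive by stability. Integrate over $\lambda$. Since $\Gamma$ is affine in each argument, we obtain
$$\sum_{i\le j}A_iB_j\,m_im_j'\big[\rho-\Gamma(\bar\phi_i,\bar\phi_j')\big]\ge0.\tag{11}$$

**Step 3: factorization.** Direct expansion gives, for all $m,m'>0$,
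$$mm'\Big[\rho-\Gamma\Big(\tfrac{1+h/m}2,\tfrac{1-l/m'}2\Big)\Big]=K\big[(m-\gamma h)(m'-\gamma l)-c^2hl\big],\tag{12}$$
with the following positive constants.

| Model | $\gamma$ | $c$ | $K$ |
|---|---|---|---|
| Independent | $1/(4p^2-1)$ | $2p\gamma$ | $1/(4\gamma)$ |
| General | $1/(2\rho)$ | $\gamma$ | $\rho$ |

In both cases, $\gamma+c=1/(2p-1)$. Put $u_i=m_i-\gamma h_i$ and $v_j=m_j'-\gamma l_j$. Then (11) is exactly (4).

We must still check that $u_i,v_i\ge0$. In (11), choose $A$ to be the indicator of indices at least $i$, and $B$ the indicator of indices at most $i$. This gives $\Gamma(\bar\phi_i,\bar\phi_i')\le\rho$.

The function $\Gamma$ is nondecreasing in its first argument and nonincreasing in its second, and $\bar\phi_i'\le1/2\le\bar\phi_i$. Hence
$$\Gamma(\bar\phi_i,1/2)\le\rho,\qquad\Gamma(1/2,\bar\phi_i')\le\rho.$$
Applying (12) with $l=0$ and with $h=0$, respectively, gives $u_i\ge0$ and $v_i\ge0$.

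Lemma 4.3 now applies, and
$$W=\sum_iu_i+\sum_jv_j+2\gamma z\ \ge\ 2cz+2\gamma z=\frac{2z}{2p-1}.$$
This proves (10). $\square$

### A.5 Proof of Theorem 4.5

**Part 1.** With $p=1-1/(2a)$, we have $1/(2-2p)=a$. In both models, $\rho\le1/2$ and $1/\rho-1=b(a)$. Lemma 4.1 gives the ranking bound. Lemmas 4.2 and 4.4 give the bound at each threshold, and (1) gives the MAE bound.

**Part 2.** Choose $p>1/2$ with $\rho=\Gamma(p,1-p)<1/2$, and choose $\delta\in(0,1)$. Let $\xi_1$ and $\xi_2$ be Bernoulli variables with means $p$ and $1-p$. In the independent model, take them independent. In the general model, couple them so that $\xi_2\le\xi_1$. Put
$$y_1=\xi_1,\qquad y_2=\xi_2+\delta.$$
Give any further items distinct deterministic watch times above $2$. These add nothing to either optimum and cannot lower the errors of a prediction. Rescaling places all labels in $[0,T]$. We omit the common weight factors below.

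We have $P(y_1>y_2)=\rho$ and $P(y_2>y_1)=1-\rho$. Thus any prediction with $2\prec1$ has ranking factor at least $1/\rho-1$.

The optimal MAE is $2(1-p)$. For every real $x$,
$$\mathbb E|x-y_1|\ge1-p+(2p-1)(1-x),\qquad \mathbb E|x-y_2|\ge1-p+(2p-1)(x-\delta).$$
Each inequality is an equality between the two support points and extends to all $x$ by convexity. If $1\prec2$, then $\hat y_1\le\hat y_2$, so the sum of the two errors is at least $1-\delta$. The MAE factor is then at least $(1-\delta)/(2-2p)$.

Given $a<a^*$ and $b<b(a)$, take $p$ slightly larger than $1-1/(2a)$, so that $\rho<1/2$ and $1/\rho-1>b$. Then take $\delta$ so small that $(1-\delta)/(2-2p)>a$. Each order of the two items violates one of the required bounds. $\square$

To obtain (5), use the same example with $p=1-1/(2a)$. If a randomized prediction chooses $1\prec2$ with probability $x$, then
$$a'-1\ge x\big((1-\delta)a-1\big),\qquad b'-1\ge(1-x)\big(b(a)-1\big).$$
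Eliminate $x$ and let $\delta\to0$.

### A.6 Proof of Corollary 4.6

Take $\rho=1/2$. By (2), reversing a staircase of positive gain strictly decreases RE. An optimal order is therefore stable at every threshold. Lemmas 4.2 and 4.4 give the factor $a^*$.

In the examples of Appendix A.5, every optimal order has $1\prec2$. Letting $\rho\uparrow1/2$ and $\delta\downarrow0$ proves sharpness.

Now consider an order $\prec$ with $\mathrm{RE}(\prec)\le\mathrm{RE}^*+\varepsilon$ in the independent model. The case $\varepsilon=0$ has just been proved. One of the two extreme cuts has error at most $1/2$, so we may assume $0<\varepsilon^{1/3}\le1/8$.

Put $\delta=\varepsilon^{1/3}/2$. For the analysis only, shuffle $\prec$ with $\rho=1/2+\delta\le9/16$, obtaining an order $\prec'$. By Lemma 4.1, RE decreases by at least $2\delta I$. Hence $I\le\varepsilon/(2\delta)$.

The function $\rho\mapsto1/(2-2\sqrt\rho)$ has derivative at most $6$ on $[1/2,9/16]$. Since $\mathrm{Err}^*_t\le1/2$, Lemma 4.4 provides an initial segment $S$ of $\prec'$ whose cut has error at most $a^*\mathrm{Err}^*_t+3\delta$.

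Move a fractional cut continuously through $\prec$. At some position, the weight outside $S$ before the cut equals the weight in $S$ after it. Call this common weight $x$. Every pair with one item from each of these two groups was reversed, so $x^2\le I$.

The error of this fractional cut differs from that of $S$ by at most $2x$. It is also a convex combination of the errors of two ordinary cuts. The best cut of $\prec$ therefore has error at most
$$a^*\mathrm{Err}^*_t+3\delta+\sqrt{2\varepsilon/\delta}\ \le\ a^*\mathrm{Err}^*_t+4\varepsilon^{1/3}.$$
Lemma 4.2 completes the proof. $\square$

### A.7 Proof of Theorem 4.7

**Running time.** At a fixed threshold, a shuffle is a merge of the high and low sequences that preserves every existing low-before-high pair. Such merges are monotone paths in a grid with $O(n^2)$ vertices.

Assign the gain of a reversed pair to the step that places its low item. All step gains can be computed by partial sums in $O(n^2)$ operations. A longest-path computation then finds a staircase of maximum gain in $O(n^2)$ operations. There are $M-1$ thresholds to examine and at most $\binom n2$ shuffles, giving $O(Mn^4)$ operations in total.

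**Accuracy.** Let hats on errors indicate that they are computed from the estimated probabilities. Put $e_m=\sum_iw_i\epsilon_{im}$. Replacing the true probabilities by the estimates changes the error of any prediction at $t_m$ by at most $e_m$. Lemmas 4.2 and 4.4, applied to the estimates, give
$$\mathrm{Err}_{t_m}(\hat y)\le a\,\widehat{\mathrm{Err}}{}^*_{t_m}+e_m\le a\,\mathrm{Err}^*_{t_m}+(1+a)e_m.$$

Both $\hat y_i$ and $\bar y_i$ lie in $\{t_1,\dots,t_M\}$, and $\bar y_i>t_m$ holds exactly when $y_i>t_m$. Multiply by $t_{m+1}-t_m$ and sum over $m$ to obtain
$$\sum_iw_i\,\mathbb E|\hat y_i-\bar y_i|\le a\,\overline{\mathrm{MAE}}{}^*+(1+a)V_{\rm learn},$$
where $\overline{\mathrm{MAE}}{}^*$ is the optimum for the rounded labels. Rounding changes the MAE of every prediction by at most $V_{\rm rest}$. Applying this to both sides proves the first bound.

**Ranking.** Put $\epsilon_i=\max_m\epsilon_{im}$ and $\bar\epsilon=\sum_iw_i\epsilon_i$. Estimation changes $\Gamma$ on a pair $(i,j)$ by at most $\epsilon_i+\epsilon_j$. Each pair is reversed at most once, by the argument of Lemma 4.1 applied to the estimated medians. Also,
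$$\sum_{i<j}w_iw_j(\epsilon_i+\epsilon_j)\le\bar\epsilon.$$
Summing (2) over the executed staircases therefore gives $Q\ge\rho I-\bar\epsilon$. Consequently,
$$\mathrm{RE}(\prec)-\mathrm{RE}(\prec_0)\le I-2Q\le(1/\rho-2)\,\mathrm{RE}(\prec_0)+\bar\epsilon/\rho.$$
Since $1/\rho=1+b(a)$, the second bound follows. $\square$
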